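# Graphon Limits and Neuron Collapse in Pruning at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graphon Limit Hypothesis asserts that the masks obtained by pruning a random network converge to deterministic graphons as the width $n$ grows. We decide it for SNIP, GraSP and SynFlow, the three score-based methods on which it was tested. For SNIP and GraSP we identify the limit at any depth and batch size. It depends on the Gaussian outputs of the untrained network, and the hypothesis fails already for a batch of two. For SynFlow with a fixed number of rounds the hypothesis holds at any depth, but the limit lacks the block structure seen in experiments. We then obtain that structure for networks with three hidden layers. When the number of rounds is much larger than $\log n$, SynFlow has a phase transition at an explicit density $\rho_*$. At any density $\rho<\rho_*$ it disconnects a fraction $1-\rho/\rho_*$ of the middle neurons.

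## 1 Introduction

Pruning at initialization removes most weights of a network before training. The standard methods, SNIP [1], GraSP [2] and SynFlow [3], score each weight and keep the highest scores. The scores are computed by the network being pruned, so every entry of the mask depends on all the weights.

Pham et al. [4] proposed to describe these masks by graph limits. Their *Graphon Limit Hypothesis* states that, at fixed density and growing width, the masks converge layer by layer in cut distance to deterministic graphons. They support it with experiments and build a tangent kernel theory on it. For SynFlow they report a block graphon with sharp transitions, in line with the earlier observation that this method removes entire neurons [5, 6].

**Outline and contributions.** Section 2 sets up the model. In Section 3 we prove that SNIP and GraSP masks converge to explicit graphons, and that these can be random, which disproves the hypothesis as stated. In Section 4 we prove the hypothesis for SynFlow with $K\le c\log n$ rounds at any depth. For three hidden layers we also determine the limit when $K\gg\log n$. Below a critical density the two limits differ.

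**Related work on pruning.** The closest result is due to Pham, Ta and Tran-Thanh [7]. They prove graphon convergence for scores that follow a factorised saliency model, and give an extension to deep networks. We assume no such model: with a batch the score is a sum of products with random coefficients, and in SynFlow it is recomputed from the current mask. Tanaka et al. [3] show that iteration prevents SynFlow from emptying a layer. Patil and Dovrolis [6] relate its narrow layers to an extremal problem on paths. To our knowledge, neither the critical density nor the surviving width had been determined.

**Related work on random graphs.** We treat masks as latent position graphs [8], with latent variables described by Yang's master theorem [9]. The proof of Theorem 2 compares message passing with its continuous counterpart layer by layer, as Keriven, Bietti and Vaiter [10] do for graph convolutional networks. Their edges are independent given the latent variables, whereas our graph is modified by its own messages. The monotone removal process in Theorem 3 resembles peeling to a $k$-core [11].

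## 2 Preliminaries

**Notations.** Throughout, $w$ is a standard Gaussian variable, $Q(t)=\mathbb P(|w|>t)$, and $\odot$ is the entrywise product. The depth, the input and output dimensions, the batch and the density $\rho\in(0,1)$ are fixed as $n\to\infty$. Constants $c,C$ may depend on them.

**Networks.** There are $L\ge2$ hidden layers. The matrices $U\in\mathbb R^{n\times d}$, $W^2,\dots,W^L\in\mathbb R^{n\times n}$ and $V\in\mathbb R^{q\times n}$ have independent standard Gaussian entries. For nonzero inputs $\xi_1,\dots,\xi_m$, set
$$h^1_a=\frac{U\xi_a}{\sqrt d},\qquad x^\ell_a=\phi(h^\ell_a),\qquad h^\ell_a=\frac{W^\ell x_a^{\ell-1}}{\sqrt n},\qquad O_n=\Big(\frac{Vx^L_a}{\sqrt n}\Big)_{a\le m}.$$
The activation $\phi$ either is the ReLU $\sqrt2\max(t,0)$, with the convention $\phi''=0$, or has bounded first and second derivatives. The loss is $\mathcal L(O_n)$ with $\mathcal L$ of class $C^2$.

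**Pruning methods.** The matrices $U$ and $V$ stay dense. The $N=(L-1)n^2$ other weights are ranked together, with ties broken arbitrarily. We write $M^\ell\in\{0,1\}^{n\times n}$ for the resulting masks.

Let $\mathbf g$ and $\mathbf H$ be the gradient and Hessian of the loss in $(U,W,V)$. SNIP keeps the $\lfloor\rho N\rfloor$ largest entries of $|W\odot\mathbf g|$. GraSP keeps the $\lfloor\rho N\rfloor$ largest entries of $W\odot\mathbf{Hg}$.

SynFlow scores a weight by summing, over the surviving input-output paths through it, the absolute product of the weights on the path. In round $k=1,\dots,K$ it recomputes the scores and keeps the best $\lfloor\rho^{k/K}N\rfloor$ surviving weights.

**Graphons.** A bipartite graphon is a $[0,1]$-valued kernel on a product of two probability spaces. A mask is a graphon on $[n]\times[n]$. The cut distance $\delta_\square(\Gamma,\Gamma')$ is the infimum of $\sup_{S,T}|\int_{S\times T}(\Gamma-\Gamma')|$ over couplings of the row spaces and of the column spaces.

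**Latent variables.** For an input $a$ and an output coordinate $c$, define the backward vectors
$$v^L_{ac}=V_{c\,\cdot},\qquad y^\ell_{ac}=\phi'(h^\ell_a)\odot v^\ell_{ac},\qquad v^{\ell-1}_{ac}=(W^\ell)^\top y^\ell_{ac}/\sqrt n .$$
Neuron $i$ of layer $\ell$ has latent variable $z^\ell_i=(x^\ell_{a,i},y^\ell_{ac,i})_{a,c}$. Its limit law $\nu_\ell$ is that of $(\phi(H_a),\phi'(H_a)G_{ac})_{a,c}$, where $H\sim\mathcal N(0,\Sigma^\ell)$ and $G\sim\mathcal N(0,\Pi^\ell\otimes I_q)$ are independent, and
$$\Sigma^1_{ab}=\frac{\xi_a^\top\xi_b}{d},\quad \Sigma^{\ell+1}_{ab}=\mathbb E\phi(H_a)\phi(H_b),\quad \Pi^L_{ab}=1,\quad \Pi^{\ell-1}_{ab}=\Pi^\ell_{ab}\,\mathbb E\phi'(H_a)\phi'(H_b).$$
By (T1) in Appendix F, $O_n$ converges in law to $O\sim\mathcal N(0,\Sigma^{L+1}\otimes I_q)$. Likewise, the Gram matrix $\Theta_n$ of the gradients of the outputs converges in probability to a deterministic matrix $\Theta$.

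## 3 Convergence of SNIP and GraSP

Set $\psi(t)=|t|$ and $R=\nabla\mathcal L$ for SNIP. Set $\psi(t)=t$ and $R=(\nabla^2\mathcal L)\Theta\nabla\mathcal L$ for GraSP. For $r\in\mathbb R^{m\times q}$, $z=(x,y)$ and $z'=(x',y')$, let
$$\langle z,z'\rangle_r=\sum_{a,c}r_{ac}\,y_{ac}\,x'_a,\qquad \Gamma^\ell_{r,\lambda}(z,z')=\mathbb P\big(\psi(w\langle z,z'\rangle_r)>\lambda\big).$$
We view $\Gamma^\ell_{r,\lambda}$ as a graphon on $\nu_\ell\otimes\nu_{\ell-1}$.

Call $r$ *regular* if some $\lambda\ne0$ gives these $L-1$ graphons average density $\rho$. This $\lambda$ is then unique, and we write $\Gamma^\ell_r$. Regularity only excludes a cutoff that falls among the zero scores.

**Theorem 1 (One-shot limits).** *Suppose that $R(O)$ is almost surely regular. Then, for every $\ell$,*
$$\delta_\square\big(M^\ell,\Gamma^\ell_{R(O_n)}\big)\to0\quad\text{in probability}.$$
*In particular, $M^\ell$ converges in law to $\Gamma^\ell_{R(O)}$.*

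**Discussion.** The graphon $\Gamma^\ell_r$ depends only on the line spanned by $r$. It is therefore deterministic when $m=q=1$, the case where the score factorises. With more samples, the initial outputs decide how much each sample counts, and they do not concentrate.

**Proposition 1 (Failure of the hypothesis).** *Take the ReLU, $q=1$ and $m\ge2$, with $\Sigma^{L+1}$ invertible. Consider SNIP with the square or logistic loss and $\rho<1/4$, or GraSP with the square loss and $\rho<1/8$. Then Theorem 1 applies, and for every $\ell$, no subsequence of $M^\ell$ converges in probability to a deterministic graphon.*

Invertibility holds, for instance, for any two inputs that are not positive multiples of each other. The batch is fixed here, so the randomness comes from the initialization alone.

## 4 Convergence and stability of SynFlow

Let $\bar u_j=\sum_k|U_{jk}|$ and $\bar v_i=\sum_c|V_{ci}|$, with generic copies $\bar u$ and $\bar v$. For $L=2$ the scores $\bar v_i|W_{ij}|\bar u_j$ never change, and the proof of Theorem 1 gives the limit $Q(t/\bar u\bar v)$ of density $\rho$. From now on $L\ge3$. Put
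$$X^2_{ij}=|W^2_{ij}|\bar u_j,\qquad X^L_{ij}=\bar v_i|W^L_{ij}|,\qquad X^\ell_{ij}=|W^\ell_{ij}|\quad(2<\ell<L).$$
Up to a common factor, the scores are $b^\ell_iX^\ell_{ij}a^{\ell-1}_j$, where the messages $a,b$ are given by
$$a^1=b^L=\mathbf 1,\qquad a^\ell=\tfrac1n(X^\ell\odot M^\ell)a^{\ell-1},\qquad b^{\ell-1}=\tfrac1n(X^\ell\odot M^\ell)^\top b^\ell. \tag{1}$$

**Continuous SynFlow.** Define
$$N_\ell(t)=\mathbb P(X^\ell_{11}>t),\qquad F_\ell(t)=\mathbb E\big[X^\ell_{11}1\{X^\ell_{11}>t\}\big].$$
Replacing the averages in (1) by expectations gives the recursion
$$t_\ell(0)=0,\qquad t_\ell(k)=\max\big\{t_\ell(k-1),\ \mu_kF_\ell(t_\ell(k-1))\big\}, \tag{2}$$
where $\mu_k$ is the unique number for which the $N_\ell(t_\ell(k))$ have average $\rho^{k/K}$.

Call thresholds $(t_\ell)$ *balanced* if $t_\ell/F_\ell(t_\ell)$ does not depend on $\ell$. These ratios increase continuously from $0$ to $\infty$, so there is exactly one balanced vector of each density.

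**Theorem 2 (Few rounds).** *There is $c>0$ such that the following holds for $K\le c\log n$, with probability tending to one. Every neuron of layers $2,\dots,L-1$ keeps the same weights as in the masks $1\{X^\ell_{ij}>t_\ell(K)\}$, up to $O(n^{4/5})$ exceptions.*

*For fixed $K$, the masks converge in probability to*
$$\Gamma^2=Q(t_2/\bar u),\qquad \Gamma^\ell\equiv Q(t_\ell)\quad(2<\ell<L),\qquad \Gamma^L=Q(t_L/\bar v), \tag{3}$$
*with $t_\ell=t_\ell(K)$. If $K\to\infty$ and $K\le c\log n$, the same holds with the balanced thresholds of density $\rho$.*

So the hypothesis is true for SynFlow with any fixed $K$. However, all neurons of an interior layer have asymptotically equal degrees, and no blocks appear.

**The critical density.** Let $L=3$ and $E_\ell(t)=-tF_\ell'(t)/F_\ell(t)$. By Lemma 3, there is a unique balanced pair with
$$E_2(t_2^*)\,E_3(t_3^*)=1.$$
Its density is $\rho_*=\frac12\big(N_2(t_2^*)+N_3(t_3^*)\big)$.

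**Theorem 3 (Many rounds).** *Let $L=3$ and $K/\log n\to\infty$.*

1. *If $\rho\ge\rho_*$, the masks converge in probability to (3), with the balanced thresholds of density $\rho$.*
2. *If $\rho<\rho_*$, the fraction of neurons of layer 2 that lose all their weights tends to $1-\rho/\rho_*$ in probability. The masks converge in probability to*
$$\Gamma^2=1\{s\le\rho/\rho_*\}\,Q(t_2^*/\bar u),\qquad \Gamma^3=Q(t_3^*/\bar v)\,1\{s\le\rho/\rho_*\},$$
*where $s$, uniform on $[0,1]$, is the latent variable of layer 2.*

**Discussion.** A neuron that loses incoming weights has lower outgoing scores, and conversely. The product $E_2E_3$ is the gain of this loop. Once the gain exceeds one, differences of order $n^{-1/2}$ between neurons grow geometrically, which accounts for the scale $\log n$. Below $\rho_*$, further pruning reduces the width and leaves the density of the surviving neurons unchanged.

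The value of $\rho_*$ is unaffected by rescaling $\bar u$ or $\bar v$. After normalizing their means, $E_\ell(t)\to t^2$ as $d,q\to\infty$. Hence
$$\rho_*\to\mathbb P(|w|>1)\approx0.317 .$$
The experiments of [4] use densities $0.1$ to $0.3$ and widths $n\le2000$, for which the customary $K=100$ exceeds $13\log n$. This suggests that their blocks belong to the regime of Theorem 3.

## 5 Conclusion and outlooks

The hypothesis needs two qualifications. One-shot limits must be allowed to depend on the initial outputs, and SynFlow limits depend on how the number of rounds compares with $\log n$. Theorems 1 and 2 hold at every depth, while Theorem 3 is proved only for three hidden layers. With more layers, collapsing neurons interact directly, and the many-round limit remains open. So does the window $K\asymp\log n$.

# Supplementary material

Appendix A contains the sampling estimates. Appendices B, C and D prove Theorems 1, 2 and 3, with Proposition 1 in Appendix B. Appendix E proves the two lemmas needed for Theorem 3. Appendix F lists the cited results (T1)–(T4).

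## A Sampling estimates

By (T2) and a union bound over $4^n$ rectangles, with probability tending to one each $W=W^\ell$ satisfies
$$\sup_{S,T\subset[n]}\ \sup_{t}\Big|\sum_{(i,j)\in S\times T}\big(1\{W_{ij}\le t\}-\mathbb P(w\le t)\big)\Big|\le n^{3/2}. \tag{4}$$
The next lemma is deterministic, so the latent variables may depend on $W$ in any way.

**Lemma 1.** *Consider a sequence of matrices satisfying (4). Let $(z_i)$ and $(z'_j)$ be Euclidean points whose empirical laws converge weakly to $\nu$ and $\nu'$. Let $k$ be continuous. Suppose that, for each $\eta>0$, only $o(n^2)$ pairs have $|k_{ij}-k(z_i,z'_j)|>\eta$. Then, for $\lambda\ne0$, the matrix $1\{\psi(W_{ij}k_{ij})>\lambda\}$ converges in cut distance to $\mathbb P(\psi(wk(z,z'))>\lambda)$ on $\nu\otimes\nu'$.*

*Proof.* Fix a small $\eta$. Partition each latent space into finitely many cells with null boundary. One cell has mass at most $\eta$, and the others are so small that $k$ varies by at most $\eta$ on each of their products.

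Let $k^\circ$ be a value of $k$ on such a product. Outside $o(n^2)$ pairs, $|k_{ij}-k^\circ|\le2\eta$. Replacing $k_{ij}$ by $k^\circ$ then changes the indicator only if $W_{ij}$ lies in
$$A=\{t:|\psi(tk^\circ)-\lambda|\le2\eta|t|\},$$
a union of at most two intervals.

If $t\in A$ and $|t|\le\eta^{-1/2}$, then $|tk^\circ|$ is within $2\sqrt\eta$ of $|\lambda|$. This confines $\log|t|$ to an interval of length $O(\sqrt\eta)$. Since $\log|w|$ has a bounded density, $\mathbb P(w\in A)=O(\sqrt\eta)$ uniformly in $k^\circ$.

By (4), the replacement changes $O(\sqrt\eta)n^2+o(n^2)$ entries in total. By (4) again, the new matrix is within $o(1)$ in cut norm of the step kernel $\mathbb P(\psi(wk^\circ)>\lambda)$. The bound on $\mathbb P(w\in A)$ puts this step kernel within $O(\sqrt\eta)$ of the claimed limit. The masses of the cells converge, so letting $\eta\to0$ concludes. ∎

**Lemma 2.** *With probability tending to one, the following holds for every row of $X^\ell$ with $\ell<L$ and every column of $X^\ell$ with $\ell>2$. Its entries are distinct and at most $\log^2n$, and its empirical versions of $N_\ell$ and $F_\ell$ are uniformly within $n^{-2/5}$ of $N_\ell$ and $F_\ell$.*

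*Proof.* Each such row or column is an i.i.d. sample from a continuous subexponential law. Apply (T2) at precision $n^{-0.45}$ with a union bound. Then use $F_\ell(t)=tN_\ell(t)+\int_t^\infty N_\ell$, truncated at $\log^2n$. ∎

## B One-shot methods: proof of Theorem 1

The gradient of output $(a,c)$ in $W^\ell$ is $y^\ell_{ac}(x^{\ell-1}_a)^\top/n$. Multiplied by $n$, the scores are therefore
$$\psi\Big(W^\ell_{ij}\big(\langle z_i^\ell,z_j^{\ell-1}\rangle_{r_n}+e_{ij}\big)\Big).$$
For SNIP, $r_n=R(O_n)$ and $e=0$. For GraSP,
$$r_n=\nabla^2\mathcal L(O_n)\,\Theta_n\nabla\mathcal L(O_n),\qquad e=\sum_{a,c}\partial_{ac}\mathcal L(O_n)\big(\dot y_{ac}x_a^\top+y_{ac}\dot x_a^\top\big),$$
where the dot denotes the derivative in the direction $\mathbf g$.

The following bounds hold in probability. We have $\|\mathbf g\|=O(1)$ and $\|W^\ell\|_{\rm op}=O(\sqrt n)$. By (T1), $\|x\|,\|y\|=O(\sqrt n)$ and $\|v\|_\infty\le\|v\|_4=O(n^{1/4})$. Differentiating the forward recursion gives $\|\dot h\|,\|\dot x\|=O(1)$. The backward recursion, with $\dot y=\phi''(h)\odot\dot h\odot v+\phi'(h)\odot\dot v$, then gives $\|\dot y\|=O(n^{1/4})$. So for both methods $\|e\|_F=o(n)$ and $r_n-R(O_n)\to0$.

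The average density of the $\Gamma^\ell_{r,\lambda}$ is jointly continuous in $(r,\lambda)$ for $\lambda\ne0$. It is strictly decreasing in $\lambda$ near any such point where it lies in $(0,1)$. Hence the regular set is open, and $r\mapsto\Gamma^\ell_r$ is $L^1$-continuous on it.

Every subsequence has a further subsequence along which the preceding limits, the weak convergence of the latent laws, and eventually (4) hold almost surely. Fix such a realization, and suppose that $R(O_n)$ tends to a regular $r$ along some indices. By Lemma 1, thresholding the scores at $\lambda(r)$ gives masks converging to the $\Gamma^\ell_r$. These masks keep $\rho N+o(n^2)$ weights. They are nested with the true masks, so the two differ in $o(n^2)$ entries.

By compactness, for every compact set $\mathcal K$ of regular vectors,
$$\delta_\square(M^\ell,\Gamma^\ell_{R(O_n)})\,1\{R(O_n)\in\mathcal K\}\to0 .$$
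Finally, $\liminf\mathbb P(R(O_n)\in\mathcal K)\ge\mathbb P(R(O)\in\operatorname{int}\mathcal K)$, which can be made arbitrarily close to one. ∎

**Proof of Proposition 1.** In each case $R(O)$ has a density, and its support contains a nonzero multiple of the basis vector $e_1$. For GraSP this uses $\Theta\succeq\Sigma^{L+1}$, which is the contribution of $V$.

By Fubini's theorem, for almost every $r$ we have $\langle z,z'\rangle_r\ne0$ almost surely on the event $(y_ax'_a)_a\ne0$. This event has probability at least $\mathbb P(y_1x_1'\ne0)=1/4$. Thus $e_1$ and almost every $r$ are regular, with $\lambda>0$.

Suppose that $\Gamma^\ell_{R(O)}$ were almost surely at distance zero from a fixed graphon. By continuity, so would be $\Gamma^\ell_{e_1}$. Graphons at distance zero have the same law of column degrees.

In $\Gamma^\ell_{e_1}$, the columns of degree zero have mass $1/2$. For almost every $r$, their mass in $\Gamma^\ell_r$ is $\mathbb P(H_a\le0\text{ for all }a)$, where $H\sim\mathcal N(0,\Sigma^{\ell-1})$. This equals $1/2$ only if all the $H_a$ are positive multiples of $H_1$. By homogeneity of the ReLU, $\Sigma^{L+1}$ would then have rank one. The limit law in Theorem 1 is therefore not a point mass. ∎

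## C Few rounds: proof of Theorem 2

Write $p_\ell(k)=N_\ell(t_\ell(k))$. In each round some layer has $p_\ell(k)\ge\rho$. Its threshold is bounded, so (2) gives $\mu_k\le C$. Consequently $t_\ell(k)\le C$ and $p_\ell(k)\ge c$ for all layers, uniformly in $K$.

Work on the event of Lemma 2. Say that the masks have *error $e$* relative to $(p_\ell)$ if entries with $N_\ell(X^\ell_{ij})<p_\ell-e$ survive and entries with $N_\ell(X^\ell_{ij})>p_\ell+e$ do not. Initially this holds with $e=n^{-2/5}$.

Suppose it holds after round $k-1$, relative to $(p_\ell(k-1))$, with $e\ge n^{-2/5}$ small. Abbreviate $\bar F_\ell=F_\ell(t_\ell(k-1))$. The function $F_\ell\circ N_\ell^{-1}$ has derivative $N_\ell^{-1}$, so it is Lipschitz away from zero. Hence each row or column average of $X^\ell\odot M^\ell$ covered by Lemma 2 equals $(1+O(e))\bar F_\ell$.

Propagating through (1), where all terms are nonnegative, the scores are
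$$(1+O(e))\,Z\,X^\ell_{ij}/\bar F_\ell,\qquad Z=\prod_\ell\bar F_\ell .$$
Let $Z\hat\mu$ be the smallest score kept in round $k$. Since $\log X^\ell_{11}$ has a bounded density, the new masks have error $O(e)$ relative to
$$\hat p_\ell=\min\{p_\ell(k-1),\,N_\ell(\hat\mu\bar F_\ell)\}.$$
Counting the survivors gives $\sum_\ell(\hat p_\ell-p_\ell(k))=O(e)$. All terms of this sum have the same sign, determined by $\hat\mu-\mu_k$, so each is $O(e)$.

The final error is thus at most $C^Kn^{-2/5}$, which is at most $n^{-1/5}$ for $K\le c\log n$. This proves the first claim, and Lemma 1 gives (3).

Now let $K\to\infty$ and $\bar\mu=\max_k\mu_k$. By (2) and monotonicity, $t_\ell(K)\ge\bar\mu F_\ell(t_\ell(K))$. Each round changes $p_\ell$, and hence $F_\ell(t_\ell)$, by $O(1/K)$. The last round in which $t_\ell$ moves therefore gives
$$t_\ell(K)\le\bar\mu F_\ell(t_\ell(K))+O(1/K).$$
Every limit point of $(t_\ell(K))$ is thus balanced and has density $\rho$. ∎

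## D Many rounds: proof of Theorem 3

Work on the event of Lemma 2. Put $\kappa=1/K+n^{-2/5}$. Then $\kappa\log n\to0$, and each round removes $O(\kappa n^2)$ weights.

"Neuron" now means a neuron of layer 2. Define
$$f(\sigma)=-\log F_2(e^\sigma),\qquad g(\tau)=-\log F_3(e^\tau),\qquad \Lambda(\sigma,\tau)=\min\{\sigma-g(\tau),\ \tau-f(\sigma)\}.$$
Let $f_i,g_i$ be the empirical versions of $f,g$, built from row $i$ of $X^2$ and column $i$ of $X^3$. In these coordinates, a pair is balanced when $\sigma+f(\sigma)=\tau+g(\tau)$. Pairs are ordered coordinatewise.

**Lemma 3 (Continuous neuron).** *The derivatives $f',g'$ increase continuously and strictly from $0$ to $\infty$. There is a unique balanced pair $(\sigma_*,\tau_*)$ with $f'(\sigma_*)g'(\tau_*)=1$, and it maximizes $\Lambda$. Call the maximum $\lambda_*$.*

*For $\lambda\le\lambda_*$, the set $\{\Lambda\ge\lambda\}$ has a least element $P(\lambda)$, at which both terms of $\Lambda$ equal $\lambda$. The map $P$ increases continuously and strictly from $(-\infty,-\infty)$ to $(\sigma_*,\tau_*)$.*

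**Lemma 4 (Ordered groups).** *Fix $S<\infty$ and $\varepsilon,\eta>0$. There are $c,C>0$ such that, for large $n$, the following holds with probability at least $1-\eta$. Every set of at least $\varepsilon n$ neurons contains groups $B_1,\dots,B_5$, each of size at least $cn$, such that*
$$f_i(\sigma)-f_j(\sigma')\ge f(\sigma)-f(\sigma')+n^{-1/2}\big(c-C(\sigma-\sigma')\big) \tag{5}$$
*whenever $i\in B_h$, $j\in B_{h'}$, $h<h'$ and $\sigma'\le\sigma\le S$. The same groups satisfy the same inequality for $g$.*

### D.1 Thresholds of individual neurons

Let $a_i(k),b_i(k)$ be the messages of neuron $i$ after round $k$. Let $e^{\lambda_k}$ be the smallest score kept in that round. The messages are bounded and a fraction $\rho$ of the weights survives, so $\lambda_k\le C$. Starting from $-\infty$, define
$$\begin{aligned}\sigma_i(k)&=\max\{\sigma_i(k-1),\ \lambda_k-\log b_i(k-1)\},\\ \tau_i(k)&=\max\{\tau_i(k-1),\ \lambda_k-\log a_i(k-1)\},\end{aligned} \tag{6}$$
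with no change when $\lambda_k=-\infty$. Incoming entries below $e^{\sigma_i}$ and outgoing entries below $e^{\tau_i}$ have been removed.

Call a neuron *$S$-bounded* if its final thresholds are at most $S$. By induction, its messages stay positive and all its entries above the thresholds survive. At most one entry equals each threshold. So at all times
$$-\log a_i=f_i(\sigma_i)+O(1/n)=f(\sigma_i)+O(\kappa), \tag{7}$$
and likewise for $b_i$, $g$ and $\tau_i$.

A neuron that ends with at least $\varepsilon n$ weights is $S$-bounded for some $S=S(\varepsilon)$. Indeed, suppose that half of these weights are incoming. Then $\sigma_i\le C$ and $a_i\ge c$ at all times, and (6) bounds $\tau_i$.

At least $\rho n/2-1$ neurons end with at least $\rho n$ weights. In any round $k$, one of them loses only $O(\kappa n)$ weights, so its messages change by $O(\kappa)$. For this neuron, (6) and (7) give
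$$\lambda_k\le\Lambda(\sigma_i(k),\tau_i(k))+O(\kappa)\le\lambda_*+O(\kappa). \tag{8}$$

It follows that one threshold controls the other. There is $C_0$, depending only on $f,g$, such that for fixed $\delta\in(0,1]$ and large $n$, every $S$-bounded neuron satisfies
$$\min\{\sigma(k-1)-\sigma_*,\ \tau(k-1)-\tau_*\}\le\delta\ \Longrightarrow\ \max\{\sigma(k)-\sigma_*,\ \tau(k)-\tau_*\}\le C_0\delta. \tag{9}$$
For example, if $\tau(k-1)\le\tau_*+\delta$, then $\sigma(k)\le\lambda_*+g(\tau_*+\delta)+o(1)\le\sigma_*+C\delta$. In turn, $\tau(k)\le\lambda_*+f(\sigma(k))+o(1)\le\tau_*+C'\delta$.

### D.2 Few neurons are in transit

Say that a neuron is *$\varepsilon$-in transit* if it ends with at least $\varepsilon n$ weights and with $\max\{\sigma-\sigma_*,\tau-\tau_*\}\ge\varepsilon$. We show that, with probability tending to one, there are at most $\varepsilon n$ such neurons.

Suppose there are more. We will choose $\delta$ small in terms of $\varepsilon$, and then $\theta$ small in terms of $\delta$. In this subsection $C$ does not depend on $\delta$ or $\theta$, while $c$ and the constants in $O(\cdot)$ may.

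By (9), the final thresholds of these neurons exceed $(\sigma_*+\delta,\tau_*+\delta)$. They are also at most $S(\varepsilon)$. By the pigeonhole principle, $cn$ of these neurons have final thresholds within $\theta$ of one another. Apply Lemma 4 to this set. Pick one neuron from each of $B_1,B_3,B_5$, and label them $1,3,5$.

Induction on (6), using (5), (7) and the monotonicity of $f_i,g_i$, shows that the groups stay ordered. Both thresholds of a neuron in an earlier group exceed those of a neuron in a later group by at least $cn^{-1/2}$.

**The gap expands.** Let $k_0$ be the first time at which both thresholds of neuron 5 exceed $(\sigma_*+\delta,\tau_*+\delta)$. Put $\alpha=g'(\tau_*+\delta)^{1/2}$ and $\beta=f'(\sigma_*+\delta)^{1/2}$, and fix $1<\gamma<\alpha\beta$. Define
$$\Delta_k=\min\Big\{\frac{\sigma_1(k)-\sigma_5(k)}\alpha,\ \frac{\tau_1(k)-\tau_5(k)}\beta\Big\}.$$
If $\sigma_5$ does not move in a round $k>k_0$, the first ratio does not decrease. If it moves, then (5)–(7) give
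$$\sigma_1(k)-\sigma_5(k)\ge\log\frac{b_5(k-1)}{b_1(k-1)}\ge(\alpha^2-o(1))\,(\tau_1-\tau_5)(k-1)\ge\alpha\gamma\Delta_{k-1}. \tag{10}$$
The symmetric statements hold for $\tau$. So $\Delta_k$ is nondecreasing for $k\ge k_0$, and
$$cn^{-1/2}\le\Delta_k\le\Delta_K\le C\theta. \tag{11}$$

**The gap bounds the speed.** In each round $k>k_0$, some neuron of $B_2$ loses only $O(\kappa n)$ weights. The densities of the log-entries are bounded below on compact sets, so its thresholds move by $O(\kappa)$. The same holds in $B_4$. The ordering yields
$$\sigma_3(k)\le\sigma_1(k-1)+O(\kappa),\qquad \sigma_5(k)\le\sigma_3(k-1)+O(\kappa).$$
Suppose that $D=\sigma_3(k)-\sigma_3(k-1)>0$. The first inequality gives $D\le(\sigma_1-\sigma_5)(k-1)+O(\kappa)$. The second, with (6) and (7), gives
$$D\le\sigma_3(k)-\sigma_5(k)+O(\kappa)\le\log\frac{b_5(k-1)}{b_3(k-1)}+O(\kappa)\le C(\tau_1-\tau_5)(k-1)+O(\kappa).$$
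By symmetry, each threshold of neuron 3 moves in round $k$ by at most
$$C\Delta_{k-1}+O(\kappa). \tag{12}$$

**Total displacement.** Split the rounds after $k_0$ into stages. A stage that starts with gap $\Delta$ ends as soon as the gap reaches $\gamma\Delta$, or at round $K$. By (11), there are $O(\log n)$ stages, and their starting gaps sum to at most $C\theta/(\gamma-1)$.

Just before the last round of a stage, one of the two ratios is below $\gamma\Delta$. Say it is the ratio for $\tau$. By the analogue of (10), $\tau_5$ has not yet moved in this stage. Since $\tau_5\le\tau_3\le\tau_1$, the threshold $\tau_3$ has so far advanced by at most $\beta\gamma\Delta$. Together with (12), this gives a number $D=C\Delta+O(\kappa)$ that bounds both the total advance of $\tau_3$ in the stage and each single step of $\sigma_3$.

For neuron 3, put $A=\sigma+f(\sigma)$, $B=\tau+g(\tau)$ and $\Psi=\max\{A,B\}$. During the stage, $B$ grows by at most $CD$. By (6) and (7), there is $\kappa'=O(\kappa)$ such that the step of $\sigma_3$ is at most that of $\tau_3$ in every round starting with $A\ge B+\kappa'$.

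Consider the last round of the stage that starts with $A<B+\kappa'$, if there is one. After it, $A\le B+CD+\kappa'$. In the remaining rounds, or in the whole stage if there is no such round, $\sigma_3$ advances by at most $D$. Thus $\Psi$ grows by at most $C\Delta+O(\kappa)$ in the stage. Summing over stages,
$$\Psi(K)-\Psi(k_0)\le\frac{C\theta}{\gamma-1}+O(\kappa\log n). \tag{13}$$

Let $\Psi_*=\sigma_*+f(\sigma_*)$. Neuron 3 is in transit, so $\Psi(K)\ge\Psi_*+\varepsilon$. At time $k_0$, neuron 5 is within $C_0\delta$ of the critical pair, by (9). By (11), one threshold of neuron 3 is then within $C_0\delta+C\theta$ of its critical value. Applying (9) again gives $\Psi(k_0)\le\Psi_*+C\delta$.

Choose $\delta$ with $C\delta<\varepsilon/3$, and then $\theta$ with $C\theta/(\gamma-1)<\varepsilon/3$. Since $\kappa\log n\to0$, this contradicts (13). The parameter $\eta$ of Lemma 4 was arbitrary, so the claim follows.

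### D.3 Identification of the limit

By a diagonal argument, the claim of D.2 also holds for some sequence $\varepsilon_n\to0$. Take any sequence of realizations that satisfy it and Lemma 2. By (8), we may pass to a subsequence with $\max_k\lambda_k\to\bar\lambda\in[-\infty,\lambda_*]$.

Let $\lambda<\lambda'<\lambda_*$. As long as all the $\lambda_k$ are at most $\lambda$, induction on (6) and (7) keeps every neuron below $P(\lambda')$. In that region, $g'\le\alpha^2$ and $f'\le\beta^2$ for some new constants with $\alpha\beta<1$.

For two neurons, let $D_k=\max\{|\sigma_i-\sigma_j|/\alpha,\ |\tau_i-\tau_j|/\beta\}$ at time $k$, with $D_0=0$. Then
$$D_k\le\max\{D_{k-1},\ \alpha\beta D_{k-1}+O(\kappa)\}.$$
So all neurons remain within $O(\kappa)$ of one another, up to and including the first round with $\lambda_k>\lambda$.

If $\lambda<\bar\lambda$, such a round exists. After it, (8) and Lemma 3 place one neuron, and hence every neuron, above $P(\lambda)-o(1)$. There are now two cases.

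*Case $\bar\lambda<\lambda_*$.* The upper bound by $P(\lambda')$ excludes $\bar\lambda=-\infty$, because $\rho<1$. The two bounds show that every neuron ends at $P(\bar\lambda)+o(1)$. This pair is balanced and has density $\rho$, so $\rho>\rho_*$.

*Case $\bar\lambda=\lambda_*$.* Every neuron ends above $(\sigma_*,\tau_*)-o(1)$. By D.2, all but $o(n)$ neurons either have $o(n)$ weights or end at $(\sigma_*,\tau_*)+o(1)$. Let $I$ be the set of the latter. Counting weights gives $|I|/n\to\rho/\rho_*$, so $\rho\le\rho_*$. Up to $o(n^2)$ entries,
$$M^2_{ij}=1\{i\in I,\ X^2_{ij}>t_2^*\},\qquad M^3_{ji}=1\{i\in I,\ X^3_{ji}>t_3^*\}.$$

The value of $\rho$ determines which case occurs. Lemma 1, with latent variable $1\{i\in I\}$ in the second case, gives the stated graphons.

### D.4 Complete disconnection

Let $\rho<\rho'<\rho_*$, and let $K'$ be the last round with density at least $\rho'$. The preceding argument used only the limiting density and the bound $O(\kappa n^2)$ on removals per round. It therefore applies at time $K'$.

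Hence $(1-\rho'/\rho_*-o(1))n$ neurons have $o(n)$ weights at time $K'$. At least $cn$ others go from the critical pair to $o(n)$ weights afterwards.

While a neuron's thresholds are within distance one of the critical pair, its surviving scores are at least some $c_0>0$. To leave that region it must lose $cn$ weights, in rounds with $e^{\lambda_k}\ge c_0$. So there are at least $c/\kappa\gg\log n$ such rounds after $K'$.

A neuron with $o(n)$ weights has $\zeta=\max\{a_i,b_i\}=o(1)$. Each of these rounds replaces $\zeta$ by at most
$$\max_\ell F_\ell(c_0/\zeta)+n^{-2/5}\le\zeta/4+n^{-2/5}.$$
After $O(\log n)$ of them, $\zeta\le2n^{-2/5}$. All entries are at most $\log^2n$, so the next such round removes every weight of the neuron. Letting $\rho'\downarrow\rho$ finishes the proof. ∎

## E Technical lemmas

**Proof of Lemma 3.** We first show that $\log\bar u$ has a log-concave density. At a point $s$, this density is proportional to
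$$e^{ds}\int e^{-z|\theta|^2}\,d\theta,\qquad z=e^{2s}/2,$$
where the integral is over the standard simplex of $\mathbb R^d$. Its logarithmic derivative is $d-2z\,\mathbb E_z|\theta|^2$, where $\mathbb E_z$ refers to the tilted law on the simplex. It suffices to prove that $z\operatorname{Var}_z|\theta|^2\le\mathbb E_z|\theta|^2$.

This is trivial for $d=1$. Otherwise, write $|\theta|^2=1/d+|\theta-\theta_0|^2$, where $\theta_0$ is the barycenter. By (T4),
$$z\operatorname{Var}_z|\theta|^2\le2\big(\mathbb E_z|\theta|^2-1/d\big)\le\mathbb E_z|\theta|^2 .$$
The last step uses $\mathbb E_z|\theta|^2\le\mathbb E_0|\theta|^2=2/(d+1)$.

By convolution, $\log X^2_{11}=\log|w|+\log\bar u$ has a positive, bounded, log-concave density $p$. So $F_2(e^\sigma)=\int_\sigma^\infty e^sp(s)\,ds$ is log-concave, and $f$ is convex.

The derivative $f'(\sigma)=e^\sigma p(\sigma)/F_2(e^\sigma)$ tends to $0$ at $-\infty$. It is unbounded, because $X^2_{11}$ has all moments. It is analytic, because $F_2(t)=\sqrt{2/\pi}\,\mathbb E[\bar ue^{-t^2/2\bar u^2}]$. Hence it is strictly increasing. The same holds for $g'$. Both coordinates increase along the balanced curve, so the critical pair exists and is unique.

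By convexity,
$$\begin{aligned}\sigma-g(\tau)&\le\lambda_*+(\sigma-\sigma_*)-g'(\tau_*)(\tau-\tau_*),\\ \tau-f(\sigma)&\le\lambda_*+(\tau-\tau_*)-f'(\sigma_*)(\sigma-\sigma_*).\end{aligned}$$
The second correction to $\lambda_*$ is $-f'(\sigma_*)$ times the first. One of them is nonpositive, so $\Lambda\le\lambda_*$.

For $\lambda\le\lambda_*$, iterate the monotone map $(\sigma,\tau)\mapsto(\lambda+g(\tau),\lambda+f(\sigma))$ from $(-\infty,-\infty)$. The iterates increase and stay below every point of $\{\Lambda\ge\lambda\}$. Their limit $P(\lambda)$ is a fixed point, hence balanced, and it lies below the critical pair.

Parametrize the balanced curve by $\sigma+f(\sigma)$. Along it, $\Lambda$ starts from $-\infty$ and has derivative
$$\frac{1-f'g'}{(1+f')(1+g')},$$
which is positive below the critical pair. This gives the remaining properties of $P$. ∎

**Proof of Lemma 4.** Let $\omega\in\mathbb R^{2n}$ be the Gaussian weights of one neuron. Set $Z(\omega)=\sqrt n(f_\omega-f,\ g_\omega-g)$, viewed as a function of $e^\sigma\in[0,e^S]$. It also depends on the vectors $(\bar u_j)$ and $(\bar v_j)$. By (T3) and the delta method, $Z(\omega)$ converges in law, in the uniform norm, to a process with continuous paths.

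Let $T=\lceil11/\varepsilon\rceil$ and $\omega^h=e^{hb/\sqrt n}\omega$ for $h=1,\dots,T$. The relative entropy between the laws of $\omega^h$ and $\omega$ is $O(T^2b^2)$. Fix $b>0$ so small that their total variation distance is at most $\varepsilon/8$.

We have $f_{e^t\omega}(\sigma)=f_\omega(\sigma-t)-t$. By asymptotic equicontinuity,
$$Z(\omega^h)=Z(\omega)-hb\,(1+f',\ 1+g')+o_{\mathbb P}(1)$$
uniformly. So, with probability tending to one, $\omega$ is *good*, meaning that $Z(\omega^{h'})\le Z(\omega^h)-b/2$ for all $h<h'$.

By tightness, there are Lipschitz functions $\zeta_1,\dots,\zeta_J$ such that, for large $n$, $Z(\omega)$ is within $b/10$ of one of them except with probability $\varepsilon\eta/100$. The *type* of $\omega$ is the first such index, or $0$ if there is none.

Condition on $(\bar u_j)$ and $(\bar v_j)$, which makes the neurons i.i.d. By Markov's and Hoeffding's inequalities, the following hold with probability at least $1-\eta$:

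- Having type $0$ and not being good each have conditional probability at most $\varepsilon/8$.
- The empirical law of the types is within $\varepsilon/8$ of the conditional law, in total variation.

Now take any set $I$ of at least $\varepsilon n$ neurons. Call a nonzero type *frequent* if at least $\varepsilon n/(8J)$ neurons of $I$ have it. The frequent types have conditional probability at least $5\varepsilon/8$.

For a fresh $\omega$ and each $h$, the probability that $\omega$ is good and $\omega^h$ has a frequent type is then at least $3\varepsilon/8$. Since $3\varepsilon T/8>4$, some good $\omega$ has five such indices $h$. Let $B_1,\dots,B_5$ be the neurons of $I$ with the corresponding types, in increasing order of $h$.

Let $i$ belong to an earlier group than $j$, and let $\zeta$ be the function attached to the type of $i$. Then $Z_i\ge\zeta-b/10$, while $Z_j\le\zeta+3b/10-b/2$. Hence, in each of the two coordinates,
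$$Z_i(\sigma)-Z_j(\sigma')\ge\zeta(\sigma)-\zeta(\sigma')+b/10 .$$
Since $\zeta$ is Lipschitz, this is (5). ∎

## F Third-party results

**(T1) Master theorem [9], for our network.** For every polynomially bounded measurable $\chi$, the average $n^{-1}\sum_i\chi\big((h^\ell_{a,i})_a,(v^\ell_{ac,i})_{a,c}\big)$ converges in probability to $\mathbb E\chi(H,G)$, with $H,G$ as in Section 2.

**(T2) Dvoretzky–Kiefer–Wolfowitz inequality [12].** The empirical distribution function of $p$ i.i.d. variables is uniformly within $t$ of the true one, except with probability $2e^{-2pt^2}$.

**(T3) Donsker's theorem for VC classes [13].** Let the $X_j\ge0$ be i.i.d., with a continuous law and finite variance. The centered process $t\mapsto n^{-1/2}\sum_jX_j1\{X_j>t\}$ converges in law, in the uniform norm, to a Gaussian process with continuous paths.

**(T4) Log-concavity [14].** Marginals of log-concave functions are log-concave, and hence so are their convolutions and tail integrals. A law with density proportional to $e^{-z|\theta-\theta_0|^2}$ on a convex set satisfies $\operatorname{Var}\chi\le(2z)^{-1}\mathbb E|\nabla\chi|^2$ for smooth $\chi$.
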